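\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}

\renewcommand{\thesection}{\Roman{section}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Two-Sided Service Quality Guarantees for Vehicle Sharing Systems with Poisson Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vehicle sharing system fails when a pickup meets an empty station or a return meets a full one. For Poisson demand between distinct stations, a fixed rebalancing plan and instantaneous trips, \v{C}\'ap, Vajna and Frazzoli bounded the probability $p_F$ of a failure within a given horizon by the sum $S$ of the failure probabilities $q_i$ of decoupled stations. We strengthen this to two-sided estimates that allow independent random travel times and whose constants do not depend on the number of stations. If $q=\max_i q_i\le 1/e$, then $p_F$ exceeds $1-\prod_i(1-q_i)$ by a relative error of at most $3q\ln(1/q)$, and this order is optimal. For the converse, suppose that a)~no route ever carries more than a fraction $\delta$ of the departure or arrival intensity of a station and b)~each station starts with $m$ vehicles and $m$ free spots that early rebalancing does not use up. Then $S/p_F\le 2/(2-\delta^m)+o(1)$ as $p_F\to0$, and the constant is optimal whenever $1/\delta$ is an integer. Without a) and b), the optimal constant is $2$. As a consequence, fleet sizes and capacities computed from the decoupled model can be compared with the optimum of the coupled design problem.
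\end{abstract}

\section{Introduction}

The operator of a bike or car sharing system has to decide how many vehicles and parking spots to place at each station. Too few lead to refused pickups and returns, and too many waste money and street space. A natural requirement is that, with high probability, a whole day passes without a failure anywhere. This probability is hard to optimize, because every trip affects two stations and the joint state space is exponentially large.

Much of the network-level theory concerns the steady state. Closed queueing networks have been used to size fleets~\cite{george,benjaafar}, to prove asymptotic independence of stations in large systems~\cite{fricker} and, recently, to obtain tight guarantees for static pricing~\cite{elmachtoub}. These results do not cover a finite horizon with time-varying demand and scheduled rebalancing. Finite-horizon work often treats one station at a time~\cite{raviv,schuijbroek}. Nair and Miller-Hooks~\cite{nair} impose a system-wide chance constraint on the net demand of a planning period.

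The closest work is that of \v{C}\'ap, Vajna and Frazzoli~\cite{cap}. They compare the true, coupled system with a decoupled one in which each station is a separate birth--death process. Their Theorem~3 says that each stock level of a station is at least as likely in the decoupled model as in the coupled one. Their Corollary~4 concludes that the system failure probability $p_F$ is at most the sum $S$ of the decoupled failure probabilities $q_i$. Both statements are one-sided and are proved for instantaneous trips. The accuracy of $S$ is supported there by simulation of one network. We are not aware of a later improvement of either statement.

In this paper we determine how accurate the decoupled model is. We keep Poisson demand and a fixed rebalancing plan, and we allow independent random travel times. Let $\pi=1-\prod_i(1-q_i)$ and $q=\max_iq_i$. Our main result, Theorem~\ref{thm:main}, implies that
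\[
(1-\eps)\,\pi\;\le\;p_F\;\le\;\bigl(1+3q\ln(1/q)\bigr)\,\pi\qquad\text{if }q\le1/e,
\]
where $\eps\le1$ can be computed station by station. If no route carries more than a fraction $\delta$ of a station's departure or arrival intensity and each station has an initial reserve of $m$ vehicles and $m$ spots, then $\eps\le\delta^m+o(1)$ as $q\to0$ (Theorem~\ref{thm:eps}). For integer $1/\delta$, this identifies the worst limiting value of $S/p_F$ as $p_F\to0$: it is $2/(2-\delta^m)$. We also give a two-sided counterpart of the stock-level theorem of~\cite{cap}, and a pairwise upper bound that is asymptotically exact on every network as $p_F\to0$.

Several ideas come from earlier work. Controlling negatively associated variables~\cite{joagdev} through their covariances goes back to Newman~\cite{newman}; see also~\cite{boutsikas}. Our fourth-moment estimate adapts the global hypercontractivity argument of Keevash, Lifshitz, Long and Minzer~\cite{kllm} to Poisson variables. The plain factor $2$ can also be read off from Finner's inequality~\cite{finner}, once the model is written as in Section~\ref{sec:coupled}. The main new work lies in bounding the total covariance between stations sharply and uniformly over networks.

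\section{Problem Statement}

Let $X=\{1,\dots,k\}$ be the stations and $[0,T]$ the horizon. Station $i$ starts with $v_i$ vehicles and has capacity $c_i\ge v_i$, where $c_i=\infty$ is allowed. For $o\ne d$, requests for trips from $o$ to $d$ form independent Poisson processes with integrable intensities $\lambda_{od}(t)$. As in the decoupled model of~\cite{cap}, there are no round trips.

Each request carries an independent nonnegative travel time, whose law may depend on $o$, $d$ and the time of the request. We assume that the resulting Poisson process of arrival times has an intensity $\lambda^a_{od}(t)$. This is automatic when the law does not depend on the time of the request, and so covers zero and deterministic delays. The total departure and arrival intensities of station $i$ are
\[
\lambda_i^d(t)=\sum_{j\ne i}\lambda_{ij}(t),\qquad \lambda_i^a(t)=\sum_{j\ne i}\lambda^a_{ji}(t).
\]

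The rebalancing plan is deterministic. We write $\rho_i(t)$ for the net number of vehicles that it brings to station $i$ by time $t$. This is a right-continuous integer step function with $\rho_i(0)=0$; simultaneous planned moves at one station are netted. The system \emph{fails} when a trip or a planned move would take the stock of some station $i$ below $0$ or above $c_i$.

\begin{problem}\label{prob}
Let $p_F$ be the probability of a failure in $[0,T]$. Bound $p_F$ from both sides using quantities computed station by station. Then, for a risk level $z$, choose $(v_i,c_i)_{i\in X}$ with $p_F\le z$ and compare the cost $\sum_i(v_i+c_i)$ with the optimum.
\end{problem}

\section{Coupled Model}\label{sec:coupled}

We describe the system through its trips, so that travel times cause no difficulty. Suppose that every request and planned move were executed, feasible or not. The stock of station $i$ would be
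\[
Y_i(t)=v_i+\rho_i(t)+\#\{\text{customer arrivals at $i$ by $t$}\}-\#\{\text{requests at $i$ by $t$}\}.
\]
Let $\tau_i$ be the first $t\le T$ with $Y_i(t)\notin[0,c_i]$, and $\tau_i=\infty$ if there is none. The true stocks agree with the $Y_i$ until the first failure, which therefore occurs at $\tau=\min_i\tau_i$. The \emph{coupled model} is $V_i(t)=Y_i(t)$ for $t<\tau$ and $V_i(t)=F$, an absorbing failure state, for $t\ge\tau$. With zero travel times this is the coupled chain of~\cite{cap}.

Define the \emph{outcome} of station $i$ by
\[
\sigma_i=\begin{cases}
-1&\text{if }\tau_i\le T\text{ and }Y_i(\tau_i)<0,\\
+1&\text{if }\tau_i\le T\text{ and }Y_i(\tau_i)>c_i,\\
0&\text{otherwise.}
\end{cases}
\]
Then $p_F=\PP(\sigma_i\ne0\text{ for some }i)$. Put
\[
a_i=\PP(\sigma_i=-1),\qquad b_i=\PP(\sigma_i=1),\qquad q_i=a_i+b_i,\qquad S=\sum_iq_i .
\]
A trip lowers one stock and raises another, which gives the outcomes the following structure.

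\begin{prop}\label{prop:na}
The outcomes are negatively associated. That is, for disjoint $J,J'\subseteq X$ and coordinatewise nondecreasing functions $f,g$, we have $\Cov(f(\sigma_J),g(\sigma_{J'}))\le0$. Moreover,
\begin{equation}\label{eq:two}
1-e^{-S/2}\le p_F\le S.
\end{equation}
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

\section{Decoupled Method}

Let $\bar V_i(t)=Y_i(t)$ for $t<\tau_i$ and $\bar V_i(t)=F$ for $t\ge\tau_i$. Arrivals and departures at $i$ belong to different routes, so they are independent Poisson processes. Hence $\bar V_i$ is a birth--death chain with rates $\lambda_i^a$ and $\lambda_i^d$, shifted at the planned moves and absorbed when it leaves $[0,c_i]$. This is the law of a decoupled station in~\cite{cap}, and $q_i$ is the failure probability computed there.

Since $\tau\le\tau_i$, we have $\PP(V_i(T)=j)\le\PP(\bar V_i(T)=j)$ for each stock level $j$. Together with~\eqref{eq:two}, this already extends both results of~\cite{cap} to random travel times. The total slack over all $j$ is $p_F-q_i$, which need not be small even when every $q_i$ is.

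To do better, we measure how much a single partner can influence a station. Let $Z_{ij}=Z_{ji}$ be the process of trips between $i$ and $j$, in both directions, and put
\[
w_{ij}=\Var\bigl(\EE[\sigma_i\mid Z_{ij}]\bigr),\qquad
\eps=\max_{i:\,q_i>0}\ \frac1{q_i}\sum_{j\ne i}w_{ij},\qquad q=\max_iq_i .
\]
We assume $q>0$, since otherwise $p_F=0$. For fixed $i$ the $Z_{ij}$ are independent, so Bessel's inequality gives $\sum_jw_{ij}\le\Var\sigma_i\le q_i$. Thus $\eps\le1$.

For finite capacities, $w_{ij}$ can be computed without the coupled model. Run two copies of station $i$ that share the trips in $Z_{ij}$ and have otherwise independent demand. The covariance of their outcomes is $w_{ij}$. Whatever the travel times, the two copies form a Markov chain with $(c_i+3)^2$ states.

\begin{thm}\label{thm:stock}
For every station $i$,
\[
\sum_{j=0}^{c_i}\Bigl|\PP(V_i(T)=j)-(1-p_F)\,\PP(\bar V_i(T)=j)\Bigr|\le q_i+\Bigl(\sum_{\ell\ne i}w_{\ell i}\Bigr)^{1/2}.
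\]
The average of the right side over all stations is at most $q+\sqrt{\eps q}$.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

So, for small $q$ and a typical station, the two models differ essentially by the common factor $1-p_F$. Our main result estimates this factor.

\begin{thm}\label{thm:main}
Let $\pi=1-\prod_i(1-q_i)$ and $M=\min\{S/2,\pi\}$. Then
\begin{equation}\label{eq:lower}
p_F\ge\pi-\eps M .
\end{equation}
If $q\le1/e$, then also
\begin{equation}\label{eq:upper}
p_F\le\pi+3q\ln(1/q)\,M .
\end{equation}
The constant $3$ cannot be replaced by any constant smaller than $e-1$.
\end{thm}
\begin{proof}
The inequalities are proved in the Appendix, and the last claim in Section~\ref{sec:case}.
\end{proof}

The two error terms have different origins. A burst of trips from $o$ to $d$ can empty $o$ and overfill $d$. The decoupled model counts this twice, so $p_F$ can fall below $\pi$ by a constant factor. On the other hand, a shortage at $o$ makes a shortage at $d$ less likely, which pushes $p_F$ above $\pi$. This second effect is much weaker, because a small probability has little room to decrease. Note that~\eqref{eq:upper} uses only the numbers $q_i$, as the bound $S$ does, so one can take the smaller of the two at no extra cost.

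Double counting should be unlikely if a failure needs several trips and these tend to use different routes. Two conditions express this. A system is \emph{$\delta$-dispersed}, for $\delta\in(0,1]$, if
\[
\lambda_{ij}(t)\le\delta\lambda_i^d(t)\quad\text{and}\quad\lambda_{ji}^a(t)\le\delta\lambda_i^a(t)\qquad\text{for all $i\ne j$ and almost all $t\in[0,T]$.}
\]
It has \emph{reserve} $m$, for an integer $m\ge1$, if for all $i$ and $t\in[0,T]$,
\[
v_i+\rho_i(t)\ge m\ \text{ whenever }\int_0^t\lambda_i^d\le1,\qquad
v_i+\rho_i(t)\le c_i-m\ \text{ whenever }\int_0^t\lambda_i^a\le1 .
\]
These inequalities restrict the plan only until one departure, respectively one arrival, is expected at the station. Without rebalancing they say that $\min\{v_i,c_i-v_i\}\ge m$. Every system is $1$-dispersed, and by convention every system has reserve $0$.

\begin{thm}\label{thm:eps}
In a $\delta$-dispersed system with reserve $m\ge1$, for every integer $1\le r\le m$,
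\[
\eps\le\delta^r+3\,(28m)^{r/3}\,q^{(m+1-r)/(3m+3)} .
\]
In particular, for fixed $m$ we have $\eps\le\delta^m+o(1)$ as $q\to0$, uniformly over all such systems.
\end{thm}
\begin{proof}
Given in the Appendix.
\end{proof}

The remainder term serves to prove uniformity and is numerically crude. For a specific system it is better to compute $\eps$ from the two-copy chains.

\begin{cor}\label{cor:ratio}
Fix $\delta\in(0,1]$ and $m\ge0$. Uniformly over $\delta$-dispersed systems with reserve $m$,
\[
1\le\frac S{p_F}\le\frac2{2-\delta^m}+o(1)\qquad\text{as }p_F\to0 .
\]
If $1/\delta$ is an integer, the constant $2/(2-\delta^m)$ is the best possible.
\end{cor}
\begin{proof}
Given in the Appendix.
\end{proof}

When $\delta^m$ is not small, the remaining loss can be removed by considering pairs of stations.

\begin{prop}\label{prop:pair}
Let $S_2=\sum_{i<j}\PP(\sigma_i\ne0,\sigma_j\ne0)$. In every system,
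\[
S-S_2\le p_F\le S-S_2+S^2 .
\]
Both bounds equal $p_F+O(p_F^2)$ as $p_F\to0$, with an absolute implied constant.
\end{prop}
\begin{proof}
Given in the Appendix.
\end{proof}

With zero travel times and finite capacities, each term of $S_2$ comes from a Markov chain with $(c_i+2)(c_j+2)$ states. With positive travel times the pair of stocks is in general not Markov, and we make no such claim.

\section{Optimizing System Parameters}

We turn to the second part of Problem~\ref{prob}. For $z\in(0,1)$, let $\mathrm{OPT}(z)$ be the least cost $\sum_i(v_i+c_i)$ subject to $p_F\le z$, and let $C(z)$ be the least cost subject to $S\le z$. The number $q_i=q_i(v_i,c_i)$ depends only on the design of station $i$. So the standard knapsack recursion
\[
G_0(B)=0,\qquad G_i(B)=\min_{0\le v\le c,\ v+c\le B}\bigl\{q_i(v,c)+G_{i-1}(B-v-c)\bigr\}
\]
finds $C(z)$ as the least $B$ with $G_k(B)\le z$. Reaching budget $B$ takes $O(kB^2)$ single-station evaluations.

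By~\eqref{eq:two}, every design with $p_F\le1-e^{-z/2}$ has $S\le z$. Hence
\[
\mathrm{OPT}(z)\le C(z)\le\mathrm{OPT}\bigl(1-e^{-z/2}\bigr).
\]
The first inequality is the feasibility guarantee of~\cite{cap}. The second says that the computed design costs no more than the best coupled design with about half the risk.

In a $\delta$-dispersed system, we can restrict the recursion to designs with reserve $m$, since this is a separate condition at each station. By Corollary~\ref{cor:ratio}, the output then costs no more than any design with reserve $m$ that has $p_F\le(1-\delta^m/2-o(1))z$, as $z\to0$.

\section{Case Study: Commuter Networks}\label{sec:case}

The extremal examples come from a simple model of a morning commute. There are $h$ origins and $h$ destinations. Each of the $h^2$ routes from an origin to a destination has constant intensity and $\lambda/h$ expected requests in $[0,T]$. Trips are instantaneous, so the examples also belong to the setting of~\cite{cap}. The system is $(1/h)$-dispersed.

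\paragraph{Light demand.}
Give every station $v_i=m$ and $c_i=2m$, use no rebalancing, and let $\lambda\to0$. The system has reserve $m$. A station has a nonzero outcome exactly when it is involved in at least $m+1$ trips, so
\[
S=2h\frac{\lambda^{m+1}}{(m+1)!}+O(\lambda^{m+2}).
\]
More than $m+1$ trips occur with probability $O(\lambda^{m+2})$. With exactly $m+1$ trips, the system fails if and only if they all share an origin or all share a destination. Both happen exactly when they all use one route. Thus
\[
p_F=\bigl(2h-h^2h^{-(m+1)}\bigr)\frac{\lambda^{m+1}}{(m+1)!}+O(\lambda^{m+2}),
\]
and $S/p_F\to2/(2-h^{-m})$. This attains the constant of Corollary~\ref{cor:ratio}.

\paragraph{Competing shortages.}
Let $n\to\infty$ and $h=n^2$, and define $\lambda$ by $\sum_{l\ge n}\lambda^l/l!=1$. Then $\lambda\le(n!)^{1/n}\le(n+1)/2$, so the series is at most twice its first term. Hence $1/2\le\lambda^n/n!\le1$ and $\lambda\sim n/e$.

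Origins have $v_i=c_i=n-1$. Destinations start empty, have unlimited capacity, and must each send one vehicle at time $T$ to an additional depot of unlimited capacity. An origin fails if it receives at least $n$ requests, and a destination fails if no trip goes to it. All these $2h$ events have probability $q=e^{-\lambda}$. So $S=2hq\to0$, and $M=hq$ for large $n$.

The outcomes of two origins are independent, as are those of two destinations. Given that a particular destination fails, the number of requests at an origin is Poisson with mean $\lambda(1-1/h)$. The origin then fails with probability
\[
e^{-\lambda+\lambda/h}\sum_{l\ge n}\frac{\lambda^l}{l!}\Bigl(1-\frac1h\Bigr)^l\le q\,e^{-(n-\lambda)/h}.
\]
The Bonferroni inequalities give $p_F\ge S-S_2$ and $\pi\le S-\binom{2h}2q^2+S^3/6$. Therefore
\[
p_F-\pi\ge h^2q^2\bigl(1-e^{-(n-\lambda)/h}\bigr)-\frac{S^3}6=\bigl(e-1-o(1)\bigr)\,q\ln(1/q)\,M .
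\]
This proves the last claim of Theorem~\ref{thm:main}. In particular, $\pi$ without a correction is not a valid upper bound.

\paragraph{Size of the improvement.}
Consider any network of $150$ stations with equal $q_i$. If $S=1$, the bound $p_F\le S$ is vacuous, whereas~\eqref{eq:two} and~\eqref{eq:upper} give $0.393\le p_F\le0.684$. If $S=0.01$, they give $0.00498\le p_F\le0.00997$. At such low risk the upper bound improves only slightly. When $\eps$ is small, \eqref{eq:lower} shows that no upper bound can do much better, because $p_F\ge0.00995-0.005\,\eps$.

\section{Conclusion}

For Poisson demand, a fixed rebalancing plan and independent travel times, the decoupled model controls the system failure probability from both sides. When $q\le1/e$, the product estimate becomes a valid upper bound after a relative correction of order $q\ln(1/q)$, and no smaller order suffices. As the risk tends to zero, the sum of station risks overestimates it by a factor of at most $2/(2-\delta^m)+o(1)$ in $\delta$-dispersed systems with reserve $m$, which is sharp for integer $1/\delta$.

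The best constant in~\eqref{eq:upper} lies between $e-1$ and $3$ and remains open. Our results concern the first failure. They do not cover round trips or rebalancing that reacts to the observed stocks.

\section*{Appendix}

We use four known facts. Let $\xi$ be a Poisson process with finite intensity measure $\mu$, and let $G,G'$ be square-integrable functions of it. Write $\xi+x$ for $\xi$ with the point $x$ added, $D_xG(\xi)=G(\xi+x)-G(\xi)$, and $D^n_{x}=D_{x_1}\cdots D_{x_n}$ for $x=(x_1,\dots,x_n)$.
\begin{itemize}
\item[(F1)] \emph{Harris inequality} \cite[Theorem~1.4]{last}. If $G$ and $G'$ are both nondecreasing under adding points of a set $B$, and both nonincreasing under adding points outside $B$, then $\Cov(G,G')\ge0$.
\item[(F2)] \emph{Fock space identity} \cite[Theorem~1.1]{last}. $\EE G^2=(\EE G)^2+\sum_{n\ge1}\frac1{n!}\int(\EE D_x^nG)^2\,\mu^n(dx)$.
\item[(F3)] \emph{Mecke formula} \cite[(2.11)]{last}. $\EE[G\cdot(\xi(B)-\mu(B))]=\int_B\EE D_xG\,\mu(dx)$.
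\item[(F4)] \emph{Bonami inequality} \cite[Section~9.1]{odonnell}. A multilinear polynomial $Q$ of degree at most $n$ in independent centered Gaussian variables satisfies $\EE Q^4\le9^n(\EE Q^2)^2$.
\end{itemize}
Throughout, $I_i^\pm=\one\{\sigma_i=\pm1\}$, $I_i=I_i^++I_i^-$ and $H_J=\prod_{j\in J}(1-I_j)$. The trips, each recorded with its route, request time and arrival time, form a Poisson process.

\subsection*{Proof of Proposition~\ref{prop:na}:}
\begin{proof}
The outcome $\sigma_i$ is a nondecreasing function of the path $Y_i$ in the pointwise order. Indeed, let $Y'\ge Y$. If $Y$ first exits above $c_i$ at time $t$, then $Y'\ge0$ on $[0,t]$ and $Y'(t)>c_i$, so $Y'$ also first exits above. If $Y$ never exits, then $Y'$ is never negative. It follows that adding a trip from $o$ to $d$ can only decrease $\sigma_o$, can only increase $\sigma_d$, and changes no other outcome.

Let $Z$ be the process of trips between $J$ and $J'$. No other route has an end in both sets, so $\sigma_J$ and $\sigma_{J'}$ are conditionally independent given $Z$. Hence
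\[
\Cov(f(\sigma_J),g(\sigma_{J'}))=\Cov\bigl(\EE[f(\sigma_J)\mid Z],\,\EE[g(\sigma_{J'})\mid Z]\bigr).
\]
Both $-\EE[f(\sigma_J)\mid Z]$ and $\EE[g(\sigma_{J'})\mid Z]$ are nondecreasing in trips from $J$ to $J'$ and nonincreasing in trips from $J'$ to $J$. By (F1), the displayed covariance is at most $0$.

Applying this repeatedly to products of the indicators $\one\{\sigma_i\ge0\}$ gives $1-p_F\le\prod_i(1-a_i)$. In the same way $1-p_F\le\prod_i(1-b_i)$. Multiplying, we get $(1-p_F)^2\le e^{-S}$. The inequality $p_F\le S$ is the union bound.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:stock}:}
\begin{proof}
Let $H=H_{X\setminus\{i\}}$ and $\Sigma=\sum_{\ell\ne i}\sigma_\ell$. A hat denotes conditional expectation given all trips that start or end at $i$. These trips determine $\bar V_i$, so
\[
\PP(V_i(T)=j)=\EE\bigl[\one\{\bar V_i(T)=j\}\,\hat H\bigr].
\]
Also $0\le\EE H-(1-p_F)\le q_i$. The sum in the theorem is therefore at most
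\[
\EE\bigl|\hat H-(1-p_F)\bigr|\le q_i+(\Var\hat H)^{1/2}.
\]

A unit change in one outcome changes $H$ by at most $1$, so $\Sigma+H$ and $\Sigma-H$ are nondecreasing functions of $(\sigma_\ell)_{\ell\ne i}$. Thus $\hat\Sigma\pm\hat H$ are both nondecreasing in trips leaving $i$ and nonincreasing in trips entering $i$. By (F1),
\[
0\le\Cov(\hat\Sigma+\hat H,\hat\Sigma-\hat H)=\Var\hat\Sigma-\Var\hat H .
\]
The terms of $\hat\Sigma=\sum_{\ell\ne i}\EE[\sigma_\ell\mid Z_{\ell i}]$ are independent, so $\Var\hat\Sigma=\sum_{\ell\ne i}w_{\ell i}$. This proves the first claim. The second follows from concavity of the square root and $\sum_i\sum_{\ell\ne i}w_{\ell i}\le\eps S\le\eps kq$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}:}
\begin{proof}
\emph{Step 1: reduction to pairs.} For $i\ne j$ let
\[
\alpha_{ij}=-\Cov(I_i^+,I_j^+)-\Cov(I_i^-,I_j^-),\qquad
\beta_{ij}=\Cov(I_i^+,I_j^-)+\Cov(I_i^-,I_j^+).
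\]
Both are symmetric in $i,j$ and nonnegative by Proposition~\ref{prop:na}, and $\alpha_{ij}+\beta_{ij}=-\Cov(\sigma_i,\sigma_j)$.

Let $i\notin J$. The function $U^+=H_J+\sum_{j\in J}I_j^+$ is nondecreasing in $\sigma_J$, and $U^-=H_J+\sum_{j\in J}I_j^-$ is nonincreasing. Proposition~\ref{prop:na} gives $\Cov(I_i^\pm,U^\pm)\le0\le\Cov(I_i^\pm,U^\mp)$. Adding over the two signs,
\begin{equation}\label{eq:cov}
-\sum_{j\in J}\beta_{ij}\le\Cov(I_i,H_J)\le\sum_{j\in J}\alpha_{ij}.
\end{equation}
Fix a linear order $\prec$ on $X$. Iterating the identity $\EE H_{J\cup\{i\}}=(1-q_i)\EE H_J-\Cov(I_i,H_J)$ along this order gives
\[
p_F-\pi=\sum_i\Cov\bigl(I_i,H_{\{j:\,j\prec i\}}\bigr)\prod_{\ell\succ i}(1-q_\ell).
\]
Apply~\eqref{eq:cov}, and average over the order induced by independent uniform labels in $[0,1]$. For a given pair, the distance $s$ from its larger label to $1$ has density $2(1-s)$. Given $s$, each other station comes after both with probability $s$, independently. Hence
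\begin{equation}\label{eq:pairs}
-\sum_{i<j}\omega_{ij}\beta_{ij}\le p_F-\pi\le\sum_{i<j}\omega_{ij}\alpha_{ij},\qquad
\omega_{ij}=\int_0^12(1-s)\prod_{\ell\ne i,j}(1-sq_\ell)\,ds .
\end{equation}

\emph{Step 2: summing the weights.} Let $\phi_i=\int_0^1\prod_{\ell\ne i}(1-sq_\ell)\,ds$. Integrating the derivative of $1-\prod_\ell(1-sq_\ell)$ shows that $\sum_iq_i\phi_i=\pi$. Clearly $\omega_{ij}\le1$, and $1-s\le1-sq_j$ gives $\omega_{ij}\le2\phi_i$. So, for any numbers $e_{ij}\ge0$ with $\sum_{j\ne i}e_{ij}\le\eta q_i$ for all $i$,
\begin{equation}\label{eq:sum}
\sum_{i<j}\omega_{ij}\frac{e_{ij}+e_{ji}}2\le\frac\eta2\sum_iq_i\min\{1,2\phi_i\}\le\eta M .
\end{equation}

\emph{Step 3: the lower bound.} The outcomes $\sigma_i$ and $\sigma_j$ are conditionally independent given $Z_{ij}$. Therefore
\[
\beta_{ij}\le-\Cov(\sigma_i,\sigma_j)=-\Cov\bigl(\EE[\sigma_i\mid Z_{ij}],\EE[\sigma_j\mid Z_{ij}]\bigr)\le\frac{w_{ij}+w_{ji}}2 .
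\]
Now~\eqref{eq:pairs} and~\eqref{eq:sum}, with $\eta=\eps$, give~\eqref{eq:lower}.

\emph{Step 4: a pointwise inequality.} Assume $L:=\ln(1/q)\ge1$. For $a\in(0,q]$ and $g\ge0$ define
\[
\psi_a(g)=\frac{g\ln(g/a)-g+a}{\ln(1/a)}\ge0 .
\]
We claim that for all $a,a'\in(0,q]$ and $g,g'\ge0$,
\begin{equation}\label{eq:young}
-(g-a)(g'-a')\le\tfrac32qL\,\bigl(\psi_a(g)+\psi_{a'}(g')\bigr).
\end{equation}
The left side is positive only when the two deviations have opposite signs. By symmetry, we may assume $g=a+x$ and $g'=a'-y$ with $x>0$ and $0<y\le a'\le q$.

The numerator of $\psi_{a'}$ vanishes with its derivative at $a'$, and has second derivative at least $1/a'$ on $(0,a']$. Also $a'\ln(1/a')\le qL$, since $a'\le q\le1/e$. Hence
\[
\tfrac32qL\,\psi_{a'}(g')\ge\tfrac34y^2 .
\]
Next,
\[
\tfrac32qL\,\psi_a(g)=\int_0^x\Gamma(u)\,du,\qquad\Gamma(u)=\tfrac32qL\,\frac{\ln(1+u/a)}{\ln(1/a)} .
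\]
Put $\theta=q/a\ge1$. The arithmetic--geometric mean inequality gives $1+\frac32\theta\ge3(\frac34\theta)^{2/3}$, so $(1+\frac32\theta)^{3/2}\ge e\theta$. Consequently
\[
\Gamma(3q/2)\ge q\,\frac{L(1+\ln\theta)}{L+\ln\theta}\ge q .
\]
As $\Gamma$ is concave and increasing with $\Gamma(0)=0$, we obtain $\Gamma(u)\ge\min\{2u/3,q\}$. Since $y\le q$,
\[
xy-\int_0^x\Gamma(u)\,du\le\int_0^\infty(y-2u/3)_+\,du=\tfrac34y^2 .
\]
This proves~\eqref{eq:young}.

\emph{Step 5: the upper bound.} Let $A$ be one of the events $\{\sigma_i=\pm1\}$, with probability $a>0$, and let $g_j=\PP(A\mid Z_{ij})$. The law of $(Z_{ij})_{j\ne i}$ is a product measure. Its conditional law given $A$ has relative entropy $\ln(1/a)$ with respect to this measure, and has marginal densities $g_j/a$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, the difference being the relative entropy of the joint law with respect to the product of its own marginals. Thus $\sum_j\EE[g_j\ln(g_j/a)]\le a\ln(1/a)$. Since $\EE g_j=a$, this says
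\[
\sum_{j\ne i}\EE\psi_a(g_j)\le a .
\]
Now put
\[
e_{ij}=3qL\Bigl(\EE\psi_{a_i}\bigl(\EE[I_i^-\mid Z_{ij}]\bigr)+\EE\psi_{b_i}\bigl(\EE[I_i^+\mid Z_{ij}]\bigr)\Bigr),
\]
omitting terms of null events, which contribute nothing to $\alpha_{ij}$. Then $\sum_{j\ne i}e_{ij}\le3qL\,q_i$. By conditional independence, each covariance in $\alpha_{ij}$ equals the covariance of the corresponding conditional probabilities given $Z_{ij}$. Taking expectations in~\eqref{eq:young} therefore yields $\alpha_{ij}\le(e_{ij}+e_{ji})/2$. Finally, \eqref{eq:pairs} and~\eqref{eq:sum}, with $\eta=3qL$, give~\eqref{eq:upper}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:eps}:}
\begin{proof}
Fix $i$ with $q_i>0$. The customer arrivals and requests at $i$ form a Poisson process $\xi$ on $\mathcal E=[0,T]\times\{\text{arrival},\text{departure}\}$ with a finite, nonatomic intensity measure $\mu$. Write $\sigma_i=\Phi(\xi)$ and
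\[
f_n(x)=\EE D_x^n\Phi(\xi),\qquad W_n=\frac1{n!}\int f_n^2\,d\mu^n .
\]
Each $f_n$ is bounded and symmetric. By (F2), $\sum_{n\ge1}W_n\le q_i$.

\emph{Step 1: dispersion suppresses the high orders.} We have $\xi=\sum_{j\ne i}\xi_j$, where $\xi_j$ consists of the events caused by $Z_{ij}$. The $\xi_j$ are independent Poisson processes with intensity measures $\theta_j\mu$, where $0\le\theta_j\le\delta$ and $\sum_j\theta_j=1$ hold $\mu$-almost everywhere. The variable $\EE[\sigma_i\mid Z_{ij}]$ is the function of $\xi_j$ obtained by averaging $\Phi$ over the other processes, so its expected $n$-th difference is again $f_n$. By (F2),
\[
w_{ij}=\sum_{n\ge1}\frac1{n!}\int f_n(x)^2\,\theta_j(x_1)\cdots\theta_j(x_n)\,\mu^n(dx).
\]
Since $\sum_j\theta_j(x_1)\cdots\theta_j(x_n)\le\delta^{n-1}$,
\begin{equation}\label{eq:levels}
\sum_{j\ne i}w_{ij}\le\sum_{n\ge1}\delta^{n-1}W_n\le\delta^rq_i+\sum_{n=1}^rW_n .
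\end{equation}

\emph{Step 2: the reserve makes near failures rare.} For $1\le n\le m$ let
\[
\kappa_n=\PP\bigl(\min\nolimits_{t\le T}Y_i(t)<n\bigr)+\PP\bigl(\max\nolimits_{t\le T}Y_i(t)>c_i-n\bigr).
\]
We claim that
\begin{equation}\label{eq:kappa}
\kappa_n\le4m^nq_i^{\,1-n/(m+1)} .
\end{equation}
Put $u=q_i^{1/(m+1)}\le1$. Let $t_0$ be the first time with $\int_0^{t_0}\lambda_i^d=u$, and $t_0=T$ if there is none. Let $K$ count the requests at $i$ in $[0,t_0]$. It is Poisson with mean at most $u$, so $\PP(K>m-n)\le u^{m+1-n}$. If $K\le m-n$, the reserve condition gives $Y_i\ge n$ on $[0,t_0]$.

If $t_0<T$, we must also consider $[t_0,T]$. In this case $K$ has mean $u$ and is independent of $R=K+\min_{t_0\le t\le T}Y_i(t)$, which depends only on arrivals and on later requests. For $l\le m-n$,
\[
\PP(K=l)=\frac{(l+n)!}{l!\,u^n}\,\PP(K=l+n)\le\Bigl(\frac mu\Bigr)^n\PP(K=l+n).
\]
Therefore
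\[
\PP(K\le m-n,\ R-K<n)=\sum_{l=0}^{m-n}\PP(K=l)\,\PP(R<l+n)\le\Bigl(\frac mu\Bigr)^n\PP(R<K).
\]
The event $R<K$ means that $Y_i$ is negative somewhere in $[t_0,T]$, so its probability is at most $q_i=u^{m+1}$. In all cases, then, $\PP(\min_tY_i(t)<n)\le(1+m^n)u^{m+1-n}$. The second term of $\kappa_n$ vanishes if $c_i=\infty$. Otherwise it obeys the same bound, by the same argument applied to $c_i-Y_i$ with arrivals and requests exchanged. This proves~\eqref{eq:kappa}.

\emph{Step 3: the low orders are small.} We show that, for $1\le n\le m$,
\begin{equation}\label{eq:leveln}
W_n\le q_i\,(28^n\kappa_n)^{1/3},
\end{equation}
using the replacement method of~\cite[Section~3]{kllm}.

Adding at most $n$ points to $\xi$ moves $Y_i$ by at most $n$ at every time. After such an addition, $\Phi$ is nonzero with probability at most $\kappa_n$. For $0\le l\le n$ and $x\in\mathcal E^l$, the difference $D^l_x\Phi$ is a signed sum of $2^l$ such variables, so $\EE(D_x^l\Phi)^2\le4^l\kappa_n$. Keeping one term of (F2) for $D_x^l\Phi$ gives
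\begin{equation}\label{eq:slice}
\frac1{(n-l)!}\int f_n(x,y)^2\,\mu^{n-l}(dy)\le4^l\kappa_n .
\end{equation}

Partition $\mathcal E$ into dyadic time intervals of each event type, and discard cells of measure zero. For a cell $B$ let $s_B=\mu(B)$ and $\zeta_B=\xi(B)-s_B$. For a set $U$ of cells let $s_U=\prod_{B\in U}s_B$. If $|U|=n$, let $f_U$ be the $\mu^n$-average of $f_n$ over the product of the cells in $U$. Define
\[
Q(z)=\sum_{|U|=n}f_U\prod_{B\in U}z_B,\qquad W=\sum_{|U|=n}f_U^2s_U,\qquad h_A=\sum_{|U|=n,\ U\supseteq A}f_U^2s_{U\setminus A}.
\]
The cells are disjoint, so $n$ applications of (F3) give $\EE[\Phi\prod_{B\in U}\zeta_B]=f_Us_U$. Hence $\EE[\Phi\,Q(\zeta)]=W$. Moreover,
\begin{equation}\label{eq:h}
h_A\le4^{|A|}\kappa_n,\qquad\sum_{|A|=l}s_Ah_A=\binom nlW .
\end{equation}
The inequality follows from Jensen's inequality and~\eqref{eq:slice}, averaged over $x$ in the product of the cells of $A$. The identity holds because each $U$ has $\binom nl$ subsets of size $l$.

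Let $\gamma_B$ be independent centered Gaussian variables of variance $\frac43s_B$, independent of $\xi$. For real $x,y$ and $s=s_B$, the inequality $4xy^3\le2x^2y^2+2y^4$ gives
\begin{align*}
\EE(x+\zeta_By)^4&=x^4+6sx^2y^2+4sxy^3+(s+3s^2)y^4\\
&\le x^4+8sx^2y^2+(3s+3s^2)y^4\;\le\;\EE(x+\gamma_By)^4+3sy^4 .
\end{align*}
Since $Q$ and its partial derivatives are multilinear, we can apply this to one variable at a time. We obtain
\[
\EE Q(\zeta)^4\le\sum_{|A|\le n}3^{|A|}s_A\,\EE\bigl[(\partial_AQ)(\gamma)^4\bigr],
\]
where $\partial_A$ differentiates once in each variable of $A$. The polynomial $\partial_AQ$ is homogeneous of degree $n-|A|$, and its second moment at $\gamma$ is $(4/3)^{n-|A|}h_A$. By (F4), its fourth moment is at most $16^{n-|A|}h_A^2$. With~\eqref{eq:h} this gives
\[
\EE Q(\zeta)^4\le\kappa_nW\sum_{l=0}^n\binom nl12^l16^{n-l}=28^n\kappa_nW .
\]
Since $\EE|\Phi|^{4/3}=q_i$, H\"older's inequality yields $W\le q_i^{3/4}(28^n\kappa_nW)^{1/4}$, that is, $W\le q_i(28^n\kappa_n)^{1/3}$.

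Now refine the partition. The averages of $f_n$ over products of cells converge to $f_n$ in $L^2(\mu^n)$ by martingale convergence. The products with a repeated cell have total measure tending to $0$, because $\mu$ is nonatomic. As $f_n$ is bounded, $W\to W_n$, and~\eqref{eq:leveln} follows.

\emph{Step 4: conclusion.} By~\eqref{eq:kappa}, \eqref{eq:leveln} and $28^{1/3}>3$,
\[
\frac1{q_i}\sum_{n=1}^rW_n\le4^{1/3}q^{(m+1-r)/(3m+3)}\sum_{n=1}^r(28m)^{n/3}\le3\,(28m)^{r/3}q^{(m+1-r)/(3m+3)} .
\]
Substituting this into~\eqref{eq:levels} proves the theorem.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:ratio}:}
\begin{proof}
We have $q\le p_F\le S$, and~\eqref{eq:two} gives $S\le-2\ln(1-p_F)$. So $q$ and $S$ tend to $0$ with $p_F$, uniformly over all systems. Hence $\eps\le\delta^m+o(1)$, by Theorem~\ref{thm:eps} if $m\ge1$ and by $\eps\le1$ if $m=0$. Since $\pi\ge S-S^2/2$ and $M\le S/2$, inequality~\eqref{eq:lower} gives
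\[
p_F\ge S\Bigl(1-\frac S2-\frac\eps2\Bigr)\ge S\Bigl(1-\frac{\delta^m}2-o(1)\Bigr).
\]
The light-demand example of Section~\ref{sec:case}, with $h=1/\delta$, shows that the constant is optimal.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:pair}:}
\begin{proof}
Let $N^\pm=\sum_iI_i^\pm$ and $N=N^++N^-$. Then $\EE N=S$ and $\EE\binom N2=S_2$, so $p_F-(S-S_2)=\EE\Delta$ with
\[
\Delta=\one\{N\ge1\}-N+\binom N2 .
\]
If $N\le1$, then $\Delta=0$. If $N\ge2$, then
\[
0\le\Delta=\frac{(N-1)(N-2)}2\le\frac{N^2}2-N\le N^+(N^+-1)+N^-(N^--1).
\]
The last expression is always nonnegative. By Proposition~\ref{prop:na}, its expectation is at most $(\sum_ib_i)^2+(\sum_ia_i)^2\le S^2$. Thus $0\le\EE\Delta\le S^2$. Finally, \eqref{eq:two} gives $S^2\le4\ln^2(1-p_F)=O(p_F^2)$ as $p_F\to0$.
\end{proof}

\end{document}
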